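\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Ultra high dimensional generalised additive models and Gaussian white noise: the boundary of asymptotic equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse generalised additive models share their convergence rates with Gaussian additive models. We determine when they can be replaced by a Gaussian model in every decision problem with bounded loss. The response follows a one-parameter exponential family with a smooth link. The $p$ covariates are random and satisfy a Dobrushin-type weak dependence condition. The predictor is bounded and has at most $s$ components of H\"older smoothness $\alpha>1/2$. For $s=n^{\sigma}$ and $\log p=n^{\rho}$ with $\rho>0$, we prove asymptotic equivalence, in the sense of Le Cam, to a white noise model whenever
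\[
\sigma+\tfrac1{2\alpha+1}<\tfrac12,\qquad \sigma+\rho<\tfrac12,\qquad (2\alpha+1)\sigma+(4\alpha+1)\rho<2\alpha .
\]
Under a further condition on the family, met by the usual logistic, probit, Poisson and Gamma models, the Le Cam distance tends to one as soon as one inequality is strictly reversed. The third inequality comes from the skewness of the response. We also show that pairwise independence of the covariates cannot replace the dependence condition.
\end{abstract}

\section{Introduction}
The aim of this paper is to find the range of dimensions in which a sparse generalised additive model is statistically the same as a Gaussian model. In a generalised additive model \cite{HT}, the law of a response $Y$ depends on covariates $X=(X_1,\dots,X_p)$ through a predictor
\begin{equation}\label{gam}
\theta(X)=f_0+\sum_{j=1}^p f_j(X_j).
\end{equation}
In the ultra high dimensional setting $\log p$ grows like a power of the sample size $n$, and at most $s$ of the functions $f_j$ are nonzero.

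For the identity link, Huang, Horowitz and Wei \cite{HHW} proved selection consistency of the adaptive group lasso, and Raskutti, Wainwright and Yu \cite{RWY} found the minimax rate. Yang and Maiti \cite{YM} extended the two step procedure of \cite{HHW} to exponential families, and Haris, Simon and Shojaie \cite{HSS} obtained rates for a large class of losses and penalties. The rates have the same form as for Gaussian responses. Yang and Maiti attribute the only extra factor in their bounds to unbounded responses and not to the link, and they argue that fixed and random designs admit one theory. Finer results, such as exact boundaries for detection and selection, have been derived in white noise models \cite{GI,IS}. This raises the question whether the response distribution and the design really are immaterial, beyond the level of rates.

Le Cam's distance \cite{LY} makes the question precise: it tends to zero exactly when every procedure in either model can be matched in the other, for all bounded losses. In fixed dimension, equivalence with white noise is known for Gaussian regression \cite{BL}, for random designs \cite{BCLZ02,Re}, and, with one covariate, for generalised linear responses \cite{GN}. It fails at smoothness $1/2$ \cite{BZ}. The closest work is that of Jirak, Meister and Rohde \cite{JMR}. They treat additive regression with the identity link and a moderately growing number of components, under design conditions different from ours. We know of no published equivalence theorem for additive models with $p>n$, or with a non-identity link.

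In this paper we obtain such a theorem, together with its converse. For weakly dependent covariates, a bounded predictor and smoothness $\alpha>1/2$, the distance to white noise is at most $C(\log n)^4R_n^{1/2}$, where
\begin{equation}\label{Rn}
R_n=\frac{s^2\,(n^{1/(2\alpha+1)}+\log p)^2}{n}+s\log p\,\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)} .
\end{equation}
Under Assumption 4 below, the exponents in (\ref{Rn}) cannot be improved for any design in our class. In particular, for $s=n^{o(1)}$ and any non-Gaussian family, the response can be replaced by a Gaussian one up to $\log p=n^{2\alpha/(4\alpha+1)}$ and no further. Finally, once $p\gg n\log n$, equivalence can fail for pairwise independent covariates, although their population restricted eigenvalues all equal one.

Several ingredients come from earlier work. Localisation by sample splitting is due to Nussbaum \cite{Nu}, and the variance-stabilised form of the limit to Grama and Nussbaum \cite{GN}. Dyadic splitting is used in \cite{BCLZ04}, Skorokhod embedding in \cite{GNe}, and whitening adapted to smoothness in \cite{Re}. Pooling martingale embeddings through a matrix square root is the method of Eldan, Mikulincer and Zhai \cite{EMZ} for the central limit theorem. Their bounds depend on the dimension. We avoid this by revealing the covariates one binary digit at a time and using a dimension-free estimate for square roots.

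Section \ref{S2} specifies the model and the assumptions. Section \ref{S3} gives the equivalence theorem in two steps, and Section \ref{S4} gives the converse results. Section \ref{S5} is a short discussion. All proofs are in the appendices.

\section{Model}\label{S2}
In the experiment $\cE_n$ we observe $n$ independent copies of $(X,Y)$. The vector $X$ has a known law $P_X$ on $[0,1]^p$, with $p\ge3$. Given $X$, the response has density
\[
\exp\{yA(\theta(X))-b(A(\theta(X)))\}
\]
with respect to a fixed measure. The function $A$ specifies the link, and $A(\theta)=\theta$ is the canonical one. Define the mean, the Fisher information and the variance-stabilising transform by
\[
\mu(\theta)=b'(A(\theta)),\qquad I(\theta)=A'(\theta)^2b''(A(\theta)),\qquad \Gamma'(\theta)=\sqrt{I(\theta)} .
\]
In the white noise experiment $\cG_n$ we observe
\begin{equation}\label{wn}
Z(\varphi)=\int\varphi\,\Gamma(\theta)\,dP_X+n^{-1/2}\,\mathbb W(\varphi),\qquad \varphi\in L_2(P_X),
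\end{equation}
where $\mathbb W$ is an isonormal Gaussian process. We write $\cE_n^\Gamma$ for the regression $Y=\Gamma(\theta(X))+N(0,1)$ with the same design law and sample size.

The deficiency of one experiment with respect to another is the smallest total variation error, uniformly in $\theta$, with which a Markov kernel can turn the first into the second. The Le Cam distance $\Delta\in[0,1]$ is the larger of the two deficiencies.

\subsection*{\textit{Notations}}
Put $\lambda=\log n$ and $L=\log p$. Let $m$ be the power of two in $[n^{1/(2\alpha+1)},2n^{1/(2\alpha+1)})$. Define $\eta$ by $n\eta^4=\lambda^2R_n$, so that
\begin{equation}\label{eta}
s(m+L)\lambda\le 2n\eta^2 .
\end{equation}
The norms $\|\cdot\|_q$ are taken in $L_q(P_X)$, and $|\cdot|$ is the Euclidean norm. An additive function is always written $h=h_0+\sum_jh_j(x_j)$ with $\int_0^1h_j=0$, and
\[
\|h\|_+^2=h_0^2+\sum_j\|h_j\|_2^2 .
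\]
The operator $E_l$ averages over the $2^l$ dyadic cells of $[0,1]$. The operator $P_k$ is the $L_2$ projection onto piecewise polynomials of degree less than $\alpha$ on $k$ equal cells. Constants $c,C$ depend only on the quantities fixed in the assumptions.

\subsection*{\textit{Assumptions}}
\textbf{Assumption 1} (On the design). Each $X_k$ is uniform on $[0,1]$. For every set $S$ and $k\notin S$, the conditional density $g_k(\cdot\mid x_S)$ of $X_k$ given $X_S=x_S$ lies in $[c_1,c_1^{-1}]$ and satisfies
\[
|g_k(y\mid x_S)-g_k(y\mid x_S')|\le\sum_{j\in S}\kappa_{jk}|x_j-x_j'|^{1/2}.
\]
Here $c_1>0$ is fixed, and $\kappa$ is a symmetric nonnegative matrix with zero diagonal and row sums at most $c_1^{-1}$.

\medskip\noindent
\textbf{Assumption 2} (On the family and the link). $\cI$ is a fixed compact interval with nonempty interior. On a neighbourhood of $\cI$, the function $A$ is infinitely differentiable, has $A'>0$, and maps into the interior of the natural parameter space, where $b''>0$.

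\medskip\noindent
\textbf{Assumption 3} (On the components). The parameter space $\Theta$ consists of all functions (\ref{gam}) that map $[0,1]^p$ into $\cI$, have at most $s$ nonzero components $f_j$, $j\ge1$, and satisfy $\|f_j\|_{C^\alpha}\le1$. The H\"older exponent $\alpha>1/2$ is fixed.

\medskip\noindent
\textbf{Assumption 4} (For the converse only). The family is not Gaussian, and $|I'(a)|<2I(a)^{3/2}$ at some interior point $a$ of $\cI$.

\medskip
Assumption 1 bounds the total influence of each covariate on the others. Appendix \ref{AA} verifies it for a class of Markov chains and a class of Gibbs measures. It also shows that the population restricted eigenvalues are then bounded away from zero uniformly in $s$, whereas the bound used in \cite{YM} decays exponentially in $s$.

Assumption 2 covers Bernoulli, Poisson and Gamma responses with their usual links, and does not require sub-Gaussian tails. Assumption 4 holds for the logit and probit links when $0$ is interior to $\cI$. It holds for the log-linear Poisson model when $\cI$ allows means above $1/4$, and always for the log-linear Gamma model with known shape.

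\section{Methodology \& Theoretical Properties}\label{S3}
Part of the data is used to locate $\theta$ in a small neighbourhood. On that neighbourhood, the rest of the data is then converted into white noise.

\subsection{\textit{First step: localisation}}
Let $\theta_0\in\Theta$ depend only on the coordinates in a set $T_0$ with $|T_0|\le s$. Let $\mathcal N(\theta_0,T_0)$ be the set of $\theta\in\Theta$ for which $h=\theta-\theta_0$ satisfies
\begin{equation}\label{nbhd}
\|h\|_+\le C_0\eta,\qquad \sum_j\|h_j\|_4^4\le C_0\eta^4,\qquad \max_{j\in T_0}\|h_j\|_\infty\le C_0\eta .
\end{equation}

\begin{thm}\label{T1}
Let Assumptions 1--3 hold, let $R_n\le\lambda^{-8}$, and let $n$ and the constant $C_0$ be large enough. In each of $\cE_n$ and $\cG_n$ there is a statistic $(\theta_0,T_0)$ with countably many values such that, for every $\theta\in\Theta$, we have $\theta\in\mathcal N(\theta_0,T_0)$ with probability at least $1-2/n$.
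\end{thm}

The set $T_0$ need not contain the true support. No minimal signal strength is assumed, so the neighbourhood contains weak components in any of the $p$ coordinates.

\subsection{\textit{Second step: Gaussian approximation}}
\begin{thm}\label{T2}
Under the conditions of Theorem \ref{T1}, for every $(\theta_0,T_0)$ the restrictions of $\cE_n$ and $\cG_n$ to $\mathcal N(\theta_0,T_0)$ are within Le Cam distance $C\lambda^4R_n^{1/2}$.
\end{thm}

The two steps together give the main upper bound.

\begin{thm}\label{T3}
Under Assumptions 1--3, for all $n\ge3$,
\[
\Delta(\cE_n,\cG_n)\le C(\log n)^4R_n^{1/2},\qquad \Delta(\cE_n,\cE_n^\Gamma)\le C(\log n)^4R_n^{1/2}.
\]
\end{thm}

\begin{remark}
The response enters the limit only through $\Gamma$. For example, when $\lambda^8R_n\to0$, the logistic additive model is asymptotically equivalent to
\[
Y=2\arctan e^{\theta(X)/2}+N(0,1).
\]
The log-linear Gamma model with shape $\nu$ is asymptotically equivalent to the ordinary additive model $Y=\theta(X)+N(0,1/\nu)$. If its covariates are independent, the limit consists of a normal observation of $f_0$ and $p$ independent channels $dZ_j(t)=f_j(t)\,dt+(n\nu)^{-1/2}dW_j(t)$. Minimax error probabilities for selection, testing and confidence sets then agree in these models up to $o(1)$, on any subset of $\Theta$.
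\end{remark}

\section{The boundary of equivalence}\label{S4}
Let $s=n^{\sigma+o(1)}$ and $\log p=n^{\rho+o(1)}$, with $\sigma\ge0$ and $\rho>0$. Consider the inequalities
\begin{equation}\label{poly}
\text{(a)}\ \ \sigma+\frac1{2\alpha+1}<\frac12,\qquad
\text{(b)}\ \ \sigma+\rho<\frac12,\qquad
\text{(c)}\ \ (2\alpha+1)\sigma+(4\alpha+1)\rho<2\alpha .
\end{equation}

\begin{thm}\label{T4}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] If (a), (b) and (c) hold, then $\Delta(\cE_n,\cG_n)\to0$.
\item[(ii)] If one of them is strictly reversed and Assumption 4 holds, then $\Delta(\cE_n,\cG_n)\to1$.
\end{enumerate}
\end{thm}

The region is the same for every design satisfying Assumption 1. For $\alpha=2$ it is the polygon with vertices
\[
(\sigma,\rho)=(0,0),\quad(\tfrac3{10},0),\quad(\tfrac3{10},\tfrac15),\quad(\tfrac18,\tfrac38),\quad(0,\tfrac49).
\]
Each face has its own cause. Beyond (a), the statistician can exploit the random fluctuations of the Gram matrix of the active components. Beyond (b), the joint sampling of many weak components becomes visible. Beyond (c), skewness changes the information carried by a narrow bump in an unknown coordinate. This last effect also separates the model from Gaussian regression on the same design.

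\begin{cor}\label{C1}
Let Assumptions 1--3 hold, let the family be non-Gaussian, and let $\sigma=0$. Then $\Delta(\cE_n,\cE_n^\Gamma)\to0$ if $\rho<2\alpha/(4\alpha+1)$, and $\Delta(\cE_n,\cE_n^\Gamma)\to1$ if $\rho>2\alpha/(4\alpha+1)$.
\end{cor}

The limit experiment of \cite{JMR} depends on the design only through its bivariate marginals. In high dimension these marginals no longer decide whether equivalence holds.

\begin{thm}\label{T5}
Let Assumptions 2 and 3 hold, with any $s\ge1$.
\begin{enumerate}
\item[(i)] Let $X_j=U+jV \bmod 1$, with $U,V$ independent and uniform. These covariates are uniform and pairwise independent. If $p/(n\log n)\to\infty$, then $\Delta(\cE_n,\cG_n)\to1$.
\item[(ii)] Let the response be binary and $p/n\to\infty$. Let $\mathcal F_n$ be the model with any deterministic design, and take $P_X$ uniform on the cube in $\cG_n$. Then $\liminf\Delta(\mathcal F_n,\cG_n)\ge1/2$.
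\end{enumerate}
\end{thm}

Take for instance $p=n^2$ and bounded $s$. By Theorems \ref{T3} and \ref{T5}, no fixed design makes the logistic additive model equivalent to its version with independent uniform covariates.

\section{Discussion}\label{S5}
For weakly dependent designs and bounded predictors, the Gaussian reduction of a sparse generalised additive model is valid inside the polygon (\ref{poly}). Under Assumption 4 it fails outside the closure of that polygon.

We have not treated the boundary itself, and the logarithmic factor in Theorem \ref{T3} is probably not optimal. We do not know whether (c) is necessary for Gaussian responses, or whether (a) is necessary when the inequality in Assumption 4 fails. Assumption 1 excludes covariates driven by a strong common factor, such as the correlated design simulated in \cite{YM}. Finally, our kernels use $P_X$, $s$ and $\alpha$, and they are not meant as practical algorithms.

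\begin{thebibliography}{99}\small
\bibitem{BCLZ02} Brown, L. D., Cai, T. T., Low, M. G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. \emph{Ann. Statist.} 30.
\bibitem{BCLZ04} Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann. Statist.} 32.
\bibitem{BL} Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24.
\bibitem{BZ} Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26.
\bibitem{EMZ} Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\bibitem{GI} Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. \emph{Electron. J. Stat.} 6.
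\bibitem{Ge} Georgii, H.-O. (2011). \emph{Gibbs Measures and Phase Transitions}, 2nd ed. De Gruyter.
\bibitem{GNe} Grama, I. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34.
\bibitem{GN} Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probab. Theory Related Fields} 111.
\bibitem{HSS} Haris, A., Simon, N. and Shojaie, A. (2019). Generalized sparse additive models. arXiv:1903.04641.
\bibitem{HT} Hastie, T. and Tibshirani, R. (1986). Generalized additive models. \emph{Statist. Sci.} 1.
\bibitem{HHW} Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \emph{Ann. Statist.} 38.
\bibitem{IS} Ingster, Yu. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199.
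\bibitem{JMR} Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\bibitem{LY} Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics}, 2nd ed. Springer.
\bibitem{Nu} Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24.
\bibitem{RWY} Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13.
\bibitem{Re} Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36.
\bibitem{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.
\bibitem{Tr} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
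\bibitem{VH} Verd\'u, S. and Han, T. S. (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40.
\bibitem{YM} Yang, K. and Maiti, T. (2020). Ultra high dimensional generalized additive model: unified theory and methods. arXiv:2008.06773.
\end{thebibliography}

\begin{appendices}
\section{Derivation and consequences of Assumption 1}\label{AA}
Independent uniform covariates satisfy the assumption with $\kappa=0$.

Next, consider a stationary Markov chain with uniform marginals and a Lipschitz transition density bounded away from zero. By Doeblin's theorem the $r$-step density satisfies $|q_r-1|\le C\varrho^r$ for some $\varrho<1$. Composing with one further step shows that $q_r$ is $C\varrho^r$-Lipschitz in each argument. If $i<k<l$ are the neighbours of $k$ in $S$, then
\[
g_k(y\mid x_S)=\frac{q_{k-i}(x_i,y)\,q_{l-k}(y,x_l)}{q_{l-i}(x_i,x_l)},
\]
with the obvious change if a neighbour is missing. So we may take $\kappa_{jk}=C\varrho^{|j-k|}$ for $j\ne k$.

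Finally, consider a density proportional to $\exp\sum_{j<k}U_{jk}(x_j-x_k)$, where $U_{jk}$ is $1$-periodic with Lipschitz constant $\ell_{jk}=\ell_{kj}$. The marginals are uniform by translation invariance. Suppose the row sums of $\ell$ are below a small absolute constant. Dobrushin's comparison theorem \cite[Theorem 8.20]{Ge}, applied to $g_k(y\mid x_S)=E[g_k(y\mid X_{-k})\mid x_S]$, then gives the assumption with $\kappa$ the off-diagonal part of $C\sum_{r\ge1}(C\ell)^r$.

For an additive function $h$, put $e_j^2=\sum_k\kappa_{jk}\|h_k\|_2^2$, so that $\sum_je_j^2\le C\|h\|_+^2$. For $j\notin S$ let $F_j(y)=E[h\mid X_S,X_j=y]$. Assumption 1 and the Cauchy--Schwarz inequality give
\begin{equation}\label{infl}
|(F_j-h_j)(y)-(F_j-h_j)(y')|\le|y-y'|^{1/2}\sum_k\kappa_{jk}\|h_k\|_2\le Ce_j|y-y'|^{1/2}.
\end{equation}

\begin{lemma}\label{LA}
Under Assumption 1, every additive $h$ satisfies:
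\begin{enumerate}
\item[(i)] $c\|h\|_+\le\|h\|_2\le C\|h\|_+$;
\item[(ii)] $E[(h-h_j)^2\mid X_j]\le C\|h\|_+^2$;
\item[(iii)] $\|h\|_4^4\le C(\|h\|_+^4+\sum_j\|h_j\|_4^4)$;
\item[(iv)] if $\|h\|_+\le t$ and $\max_{j\in S}\|h_j\|_\infty\le t$, then $P(|E[h\mid X_S]|>C\lambda t)\le n^{-10}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reveal the coordinates in any order. By (\ref{infl}), the martingale increment of $h$ at coordinate $j$ is at most $|h_j(X_j)|+C(\|h_j\|_2+e_j)$ in absolute value. Its conditional variance is at most $C(\|h_j\|_2^2+e_j^2)$. This gives the upper bound in (i), and it gives (ii) when $X_j$ is revealed first. The Burkholder--Rosenthal inequality gives (iii). Freedman's inequality gives (iv) when $S$ is revealed first.

For the lower bound in (i), put $\psi_j=h_j(X_j)/g_j(X_j\mid X_{-j})$. Then $E[\psi_j\mid X_{-j}]=0$ and $E[\psi_jh]=\|h_j\|_2^2$. For $k\ne j$, freezing $x_j$ changes $\psi_k$ by at most $C\kappa_{jk}|h_k(X_k)|$ and makes it orthogonal to $\psi_j$. Hence $|E\psi_j\psi_k|\le C\kappa_{jk}\|h_j\|_2\|h_k\|_2$, and $\|\sum_j\psi_j\|_2^2\le C\sum_j\|h_j\|_2^2$. The Cauchy--Schwarz inequality now gives $\sum_j\|h_j\|_2^2\le C\|h\|_2^2$. Also $h_0=Eh$.
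\end{proof}

\section{Proofs of lemmas and theorems}\label{AB}
We use two standard facts \cite{LY}.
\begin{enumerate}
\item[(F1)] For any prior and any loss with values in $[0,1]$, the Bayes risks of two experiments differ by at most $\Delta$.
\item[(F2)] If the likelihood ratio processes of two experiments are realised as $\mathcal L_\theta$ and $\mathcal L_\theta'$ on one probability space, then $\Delta\le\frac12\sup_\theta E|\mathcal L_\theta-\mathcal L'_\theta|$.
\end{enumerate}

The first lemma collects approximation bounds.

\begin{lemma}\label{LB1}
If $\|f\|_{C^\alpha}\le2$, then $\|f-P_kf\|_\infty\le Ck^{-\alpha}$, and $|P_kf|\le Ck\int_Q|f|$ on each of the $k$ cells $Q$. Moreover, for every $l\ge0$,
\[
\|f\|_\infty^2+2^l\|f-E_lf\|_2^2\le C(m\|f\|_2^2+m^2/n).
\]
\end{lemma}
\begin{proof}
The first two bounds follow from Taylor's theorem and the equivalence of norms on polynomials. With $k=m$ and $m^{-2\alpha}\le m/n$, they give the bound on $\|f\|_\infty$. The remaining bound is trivial if $2^l\le m$. Otherwise write
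\[
f=P_mf+\sum_{m\le k<2^l}(P_{2k}-P_k)f+(f-P_{2^l}f),
\]
with $k$ running over powers of two. A piecewise polynomial $q$ on $k\le2^l$ dyadic cells satisfies $\|q-E_lq\|_2\le C(k2^{-l})^{1/2}\|q\|_2$. Hence $2^{l/2}\|f-E_lf\|_2\le C(\sqrt m\|f\|_2+\sum_{k\ge m}k^{1/2-\alpha})$. The last sum is at most $Cm^{1/2-\alpha}\le Cm/\sqrt n$.
\end{proof}

The next lemma is what makes the upper bound free of the dimension.

\begin{lemma}\label{LB2}
Let $\psi_1,\dots,\psi_n$ be independent copies of a vector $\psi\in\R^d$ under a law $(1+z)P_0$, where $|z|\le1/2$ and $|\psi|\le1$. Put $W=\sum_i\psi_i\psi_i^T$ and $\bar W=nE_0\psi\psi^T$. For every $v$,
\[
E|(W^{1/2}-\bar W^{1/2})v|^2\le C\lambda^2\Big(|v|^2+n\sup_yE_0[z^2\langle\psi,y\rangle^2]\Big),
\]
where the supremum is over $y$ with $|y|\le|v|$ and $y^T\bar Wy\le v^T\bar Wv$.
\end{lemma}
\begin{proof}
For positive semidefinite matrices $M,M'$,
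\[
M^{1/2}-M'^{1/2}=\frac1\pi\int_0^\infty\sqrt t\,(M+t)^{-1}(M-M')(M'+t)^{-1}\,dt .
\]
Suppose both have norm at most $n$. The integrand has norm at most $\min(t^{-1/2},nt^{-3/2})$, so the range outside $[1,n^2]$ contributes at most a constant. Let $\tilde W=EW$, and note that $\bar W\preceq2\tilde W$.

First take $(M,M')=(W,\tilde W)$ and $y=(\tilde W+t)^{-1}v$. By independence and $|\psi|\le1$,
\[
E|(W-\tilde W)y|^2\le y^T\tilde Wy\le|v|^2/(4t).
\]
So the integrand applied to $v$ has $L_2$ norm at most $|v|/(2t)$.

Next take $(M,M')=(\tilde W,\bar W)$ and $y=t(\bar W+t)^{-1}v$, which is admissible in the supremum. The integrand applied to $v$ equals $t^{-1/2}(\tilde W+t)^{-1}nE_0[z\psi\langle\psi,y\rangle]$. We have $(\tilde W+t)^{-1}\bar W(\tilde W+t)^{-1}\preceq(2t)^{-1}\Id$. By the Cauchy--Schwarz inequality, the norm of this vector is therefore at most $t^{-1}(nE_0[z^2\langle\psi,y\rangle^2])^{1/2}$.

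Integrate both bounds over $[1,n^2]$ and use Minkowski's inequality.
\end{proof}

The last lemma, used for the converses, says that Gaussian data cannot be summarised by few actions.

\begin{lemma}\label{LB3}
Let $\vartheta$ have law $\nu$ on a finite set. Observe a vector $r_\vartheta$ in standard white noise, where $\|r_\vartheta\|^2\le k$. Let $\beta$ be the $\nu\otimes\nu$ probability that $\langle r_\vartheta,r_{\vartheta'}\rangle\neq0$. Any rule that chooses one of the sets $\mathcal S_1,\dots,\mathcal S_M$ covers $\vartheta$ with probability at most
\[
\max_i\nu(\mathcal S_i)+e^{-k}+e^{2k}\sqrt{2k\beta\log M}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal L_\vartheta$ be the likelihood ratio against pure noise. The probability is at most $E_0\max_i\sum_{\vartheta\in\mathcal S_i}\nu(\vartheta)\mathcal L_\vartheta$. Since $E_0\mathcal L_\vartheta^2\le e^k$, truncating $\mathcal L_\vartheta$ at $e^{2k}$ costs at most $e^{-k}$. The $i$th truncated sum has mean at most $\nu(\mathcal S_i)$. As a function of the noise, its gradient has squared norm at most $e^{4k}k\beta$. Gaussian concentration and the maximal inequality finish the proof.
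\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
Let $M=\mu$ in $\cE_n$ and $M=\Gamma$ in $\cG_n$, so that $c\le M'\le C$ on $\cI$. For a coordinate $j$ and one of the $m$ cells $Q$, let $c_{jQ}(\theta)$ be the vector of moments $E[M(\theta(X))\varphi(X_j)]$. Here $\varphi$ runs over an orthonormal basis of the polynomials of degree less than $\alpha$ on $Q$. Estimate these moments from half of the data, by averaging $Y_i\varphi(X_{ij})$ in $\cE_n$ and by (\ref{wn}) in $\cG_n$. (The experiment $\cG_n$ is equivalent to two independent copies of $\cG_{n/2}$.)

Fix a set $T$ with $|T|\le s$. Put $L_j=0$ for $j\in T$ and $L_j=L$ otherwise. With probability at least $1-1/n$,
\begin{equation}\label{conf}
\sum_{Q\in\mathcal K}|\hat c_{jQ}-c_{jQ}(\theta)|^2<C_2\frac{|\mathcal K|\lambda+L_j}{n}
\end{equation}
for all $j$ and all nonempty sets $\mathcal K$ of cells. To see this, note that a piecewise polynomial of unit norm is bounded by $C\sqrt m$. Bernstein's inequality bounds the error of its moment by $C(\sqrt{x/n}+\sqrt m\,x/n)$ with probability $1-2e^{-x}$. Take $x=C(|\mathcal K|\lambda+L_j)$, for which $mx\le Cn$. Then take a union bound over $j$, $\mathcal K$ and a $1/2$-net of the unit sphere.

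Let $\tilde\theta$ be the first element of a countable dense subset of $\Theta$, in the supremum norm, that satisfies (\ref{conf}). Use a fixed default if there is none. On the event (\ref{conf}), put $h=\theta-\tilde\theta$ and $d_{jQ}=c_{jQ}(\theta)-c_{jQ}(\tilde\theta)$. We have $M(\theta)-M(\tilde\theta)=\omega h$ for a function $\omega$ with $c\le\omega\le C$. At most $2s$ components of $h$ are nonzero, and $\sum_Q|d_{jQ}|^2\le C\eta^2/s$ by (\ref{eta}). Lemmas \ref{LA}(i) and \ref{LB1} give
\[
c\|h\|_+^2\le E\Big[\omega h\Big(h_0+\sum_jP_mh_j\Big)\Big]+E\Big[\omega h\sum_j(h_j-P_mh_j)\Big]\le C(\eta+\sqrt s\,m^{-\alpha})\|h\|_+ .
\]
Since $sm^{-2\alpha}\le sm/n\le C\eta^2$, we get $\|h\|_+\le C\eta$.

Now test against $q=1_QP_mh_j$. By Lemma \ref{LA}(ii),
\[
|d_{jQ}|\,\|q\|_2\ge E[\omega h\,q(X_j)]\ge c\|q\|_2^2-C\eta\|q\|_1 .
\]
As $\|q\|_1\le m^{-1/2}\|q\|_2$, it follows that $\sup_Q|h_j|\le C(\sqrt m|d_{jQ}|+\eta)$.

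Apply (\ref{conf}), for both $\theta$ and $\tilde\theta$, to the set of cells with $|d_{jQ}|^2>8C_2\lambda/n$. The sum of $|d_{jQ}|^2$ over those cells is then at most $8C_2L_j/n$. Therefore
\[
|h_j|\le C\eta+v_j,\qquad v_j\ge0,\qquad \|v_j\|_2^2\le CL_j/n .
\]
In particular $\|h_j\|_\infty\le C\eta$ for $j\in T$. For general $j$, Lemma \ref{LB1} with $k\asymp(n/L)^{1/(2\alpha+1)}$ gives
\[
\|h_j\|_\infty^2\le C(k^{-2\alpha}+\eta^2+kL/n)\le C\big(\eta^2+(L/n)^{2\alpha/(2\alpha+1)}\big).
\]
At each point either $|h_j|\le2C\eta$ or $|h_j|\le2v_j$. Hence $\|h_j\|_4^4\le C\eta^2\|h_j\|_2^2+4\|h_j\|_\infty^2\|v_j\|_2^2$. Summing over the nonzero components gives $\sum_j\|h_j\|_4^4\le C\eta^4$.

Run this procedure on the first half of the data with $T=\emptyset$, and let $T_0$ be the support of the result. Run it again on the second half with $T=T_0$. Let $\theta_0$ consist of the intercept of the second estimate and its components in $T_0$. Then $\theta_0\in\Theta$, because it arises by integrating out the other coordinates. The bounds (\ref{nbhd}) follow from the second run for the intercept and for $j\in T_0$, and from the first run for $j\notin T_0$. \qed

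\subsection*{Proof of Theorem \ref{T2}}
Let $P_0$ be the law of one observation under $\theta_0$, and put $h=\theta-\theta_0$. By Lemmas \ref{LA}(iii) and \ref{LB1} and by (\ref{eta}),
\[
\|h\|_4\le C\eta,\qquad \|h\|_\infty^2\le Csm\eta^2\le C\lambda R_n\le C\lambda^{-7}.
\]
Also $s\le\sqrt n$.

\emph{Step 1: truncation.} Let $\dot\ell=A'(\theta_0)(Y-\mu(\theta_0))$ be the score. It has uniformly sub-exponential conditional tails. Clipping and recentring it gives a function $\varepsilon$ of $(X_{T_0},Y)$ with
\[
|\varepsilon|\le K:=C\lambda,\quad E_0[\varepsilon\mid X]=0,\quad E_0[\varepsilon^4\mid X]\le C,\quad E_0[(\varepsilon-\dot\ell)^2\mid X]\le n^{-2}.
\]
Choose $J$ with $n^4\le2^J<2n^4$. Replacing each $h_j$ by $E_Jh_j$ changes $h$ by at most $Cs2^{-J/2}$ and preserves (\ref{nbhd}). In Steps 2, 4 and 5, $h$ denotes this average, which lies in a finite-dimensional space. By Lemma \ref{LB1},
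\begin{equation}\label{star}
\|h\|_*^2:=h_0^2+\sum_j\sum_{0\le l<J}2^l\|h_j-E_lh_j\|_2^2\le C\lambda m\eta^2 .
\end{equation}

\emph{Step 2: embedding one observation.} We generate $(X,Y)\sim P_0$ in finitely many stages $r$. Each stage has its own Brownian motion $B^r$ on $[0,\infty)$.

In stage $0$, draw $X_{T_0}$ and realise $\varepsilon=B^0_\tau$ by Skorokhod's embedding. Thus $\tau$ is the exit time from a random subinterval of $[-K,K]$, chosen before the motion starts, and $E[\tau\mid X_{T_0}]=E_0[\varepsilon^2\mid X]$. Then draw $Y$ from its conditional law. With $H=E[h\mid X_{T_0}]$ we have
\[
\varepsilon H=\int\phi_{0t}(h)\,dB_t^0,\qquad \phi_{0t}(h)=H1\{t<\tau\}.
\]
For $k\notin T_0$ we have $|E[h_k\mid X_{T_0}]|\le\sum_{j\in T_0}\kappa_{jk}\|h_k\|_2$, and these terms sum to at most $C\sqrt s\|h\|_+$. Also $\|h_j\|_\infty\le C\sum_{l<J}2^{l/2}\|h_j-E_lh_j\|_2$. Hence
\[
\phi_{0t}(h)^2\le N_0(h)^2:=Cs\lambda\|h\|_*^2 .
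\]

Next take the coordinates $j\notin T_0$ in turn, and let $S$ be the set of coordinates already drawn. There is one stage $r=(j,Q)$ for each dyadic cell $Q$ of level $l<J$, with coarser cells first. When this stage starts, we know whether $X_j\in Q$. If $X_j\notin Q$, put $\phi_{rt}=0$.

If $X_j\in Q$, let $\pi$ be the conditional probability of the right half of $Q$. Run $B^r$ until the time $\tau$ at which it leaves $(-\pi,1-\pi)$, and choose the right half if it exits at $1-\pi$. The resulting increment of the conditional mean of $\varepsilon h$ is $\int\phi_{rt}(h)\,dB^r_t$. Here $\phi_{rt}(h)$ is $\varepsilon1\{t<\tau\}$ times the difference between the conditional means of $F_j$ on the two halves. The conditional density is bounded above and below, so (\ref{infl}) gives
\[
\phi_{rt}(h)^2\le N_r(h)^2:=CK^2\big\{\avg_Q(h_j-\avg_Qh_j)^2+2^{-l}e_j^2\big\},
\]
where $\avg_Q$ is the Lebesgue average over $Q$.

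After $J$ digits, draw the rest of $X_j$ from its conditional law. By (\ref{infl}), the increments caused by these last draws add up, over all $j$, to at most $CK2^{-J/2}\sum_k\|h_k\|_2\le C/n$. Therefore
\[
z(h):=\sum_r\int_0^\infty\phi_{rt}(h)\,dB^r_t
\]
is a function of $(X,Y)$, is linear in $h$, and is within $C/n$ of $\varepsilon h(X)$. For large $n$ we have $|z|\le1/2$. Let $z_{rt}$ be the running value of this continuous martingale, and let $z^*=\sup|z_{rt}|$. Doob's inequality gives $E_0z^{*4}\le C\eta^4$.

Each $N_r$ is a nonrandom Hilbert seminorm. So we can write
\[
\phi_{rt}(h)=\langle\psi_{rt},v_r(h)\rangle,\qquad|\psi_{rt}|\le1,\qquad|v_r(h)|=N_r(h).
\]
Here $v_r$ is a nonrandom linear map into some $\R^{d_r}$, and $\psi_{rt}$ is predictable and does not depend on $h$.

\emph{Step 3: linearisation.} For the original $h$ we have $E_0(z-\dot\ell h)^2\le Cn^{-2}$. Taylor's theorem gives
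\[
E_0\Big(\frac{dP_\theta}{dP_0}-1-\dot\ell h\Big)^2\le C\|h\|_4^4 .
\]
By the Hellinger bound for products, $\cE_n$ is within $C\sqrt n\,\eta^2$ of the experiment $\cE'$ of $n$ draws from $(1+z)P_0$.

Similarly, $\Gamma(\theta)=\Gamma(\theta_0)+\sqrt{I(\theta_0)}\,h+O(h^2)$. The maps $h\mapsto\sqrt{I(\theta_0)}\,h$ and $h\mapsto\dot\ell h$ induce the same inner product. So $\cG_n$ is within $C\sqrt n\,\eta^2$ of the Gaussian shift experiment $\cG'$ with shifts $\sqrt n\,z(h)\in L_2(P_0)$. It remains to compare $\cE'$ with $\cG'$.

\emph{Step 4: coupling.} Run $n$ independent copies of Step 2 simultaneously. Let $\Phi_{rt}$ have the rows $\psi_{irt}^T$, $i\le n$, followed by $d_r$ rows of zeros. Let $\mathbf B^r$ consist of the $n$ Brownian motions of stage $r$ and $d_r$ further independent ones. Put
\[
W_{rt}=\Phi_{rt}^T\Phi_{rt},\qquad \bar W_{rt}=E_0W_{rt},\qquad \Phi_{rt}=O_{rt}W_{rt}^{1/2},\qquad O_{rt}^TO_{rt}=\Id .
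\]
On the kernel of $W_{rt}$, let $O_{rt}$ be the embedding into the last $d_r$ coordinates. Then $O_{rt}$ is predictable. By L\'evy's characterisation, the processes $\int O_{rt}^Td\mathbf B_t^r$ are independent standard Brownian motions. Hence
\[
\xi(h)=\sum_r\int\langle O_{rt}\bar W_{rt}^{1/2}v_r(h),d\mathbf B_t^r\rangle
\]
is a centred Gaussian process with covariance $nE_0[z(h)z(h')]$. Thus $\mathcal L_h'=\exp\{\xi(h)-\frac n2E_0z(h)^2\}$ realises the likelihood ratios of $\cG'$, while $\mathcal L_h=\prod_i(1+z_i(h))$ realises those of $\cE'$.

Under the measure with density $\mathcal L_h$, the copies remain independent, and the $i$th motion has drift $\phi_{irt}/(1+z_{irt})$. By Girsanov's theorem, the Kullback--Leibler divergence of this measure from the one with density $\mathcal L_h'$ is half the expected integrated squared difference of the drifts. It is therefore at most
\begin{equation}\label{KL}
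CnE_0\Big[z^{*2}\sum_r\int\phi_{rt}^2\,dt\Big]+\sum_r\int_0^\infty E_h|(W_{rt}^{1/2}-\bar W_{rt}^{1/2})v_r|^2\,dt .
\end{equation}
The first term is at most $Cn\eta^4$, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities.

\emph{Step 5: summing over stages.} Put $t_0=CK^2\lambda$, and $t_r=C\lambda$ for $r\ne0$. The integrand in the second term of (\ref{KL}) is at most $5nE_0\phi_{rt}^2$. Exit times have exponential tails, so the range $t>t_r$ contributes at most $N_r^2$. For $t\le t_r$ we use Lemma \ref{LB2} with $z=z_{rt}$.

In stage $0$, (\ref{eta}) and (\ref{star}) give $N_0^2\le C\lambda n\eta^4$. So the first term in that lemma contributes at most $C\lambda^2t_0N_0^2\le C\lambda^6n\eta^4$. For the second term, note that $|z_{0t}|\le K|H|$. By Lemma \ref{LA}(iv) and the last condition in (\ref{nbhd}), every admissible $y$ satisfies
\[
E_0[z_{0t}^2\langle\psi_{0t},y\rangle^2]\le CK^2\lambda^2\eta^2E_0\phi_{0t}^2+n^{-10}N_0^2 .
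\]
Since $\int E_0\phi_{0t}^2\,dt\le C\eta^2$, this term also contributes at most $C\lambda^6n\eta^4$.

For the other stages, $\sum_{r\ne0}N_r^2\le CK^2(\|h\|_*^2+\lambda\eta^2)\le C\lambda^2n\eta^4$. So the first term in the lemma contributes at most $C\lambda^5n\eta^4$. For the second term, use $\langle\psi_{rt},y\rangle^2\le N_r^21\{X_j\in Q\}$. Its total contribution is at most $C\lambda^3K^2nE_0[z^{*2}\Lambda]$, where
\[
\Lambda=\sum_{l<J}\sum_j\{q_{jl}(X_j)+2^{-l}e_j^2\},\qquad q_{jl}=E_l[(h_j-E_lh_j)^2].
\]
We have $\int q_{jl}\le\|h_j\|_2^2$ and $\|q_{jl}\|_2^2\le16\|h_j\|_4^4$. Lemma \ref{LA}(i) and (\ref{nbhd}) then give $\|\Lambda\|_2\le C\lambda\eta^2$. This contribution is again at most $C\lambda^6n\eta^4$.

So (\ref{KL}) is at most $C\lambda^6n\eta^4=C\lambda^8R_n$. Pinsker's inequality and (F2) finish the proof. \qed

\subsection*{Proof of Theorem \ref{T3}}
We may assume that $R_n\le\lambda^{-8}$ and that $n$ is large, since otherwise the bound is trivial. Split $n=n_1+n_2$ into nearly equal parts. Changing the sample size by a bounded factor affects only the constants in Theorems \ref{T1} and \ref{T2}.

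Compute $(\theta_0,T_0)$ from the first factor of $\cE_{n_1}\otimes\cE_{n_2}$, and apply the corresponding kernels from Theorem \ref{T2} to the second factor. This gives
\[
\Delta(\cE_{n_1}\otimes\cE_{n_2},\cE_{n_1}\otimes\cG_{n_2})\le C\lambda^4R_n^{1/2}+C/n .
\]
Next compute $(\theta_0,T_0)$ from $\cG_{n_2}$, and replace the first factor by $\cG_{n_1}$ at the same cost. By sufficiency, $\cG_{n_1}\otimes\cG_{n_2}$ is equivalent to $\cG_n$. As $R_n\ge1/n$, the first bound follows.

The model $\cE_n^\Gamma$ is the case $b(t)=t^2/2$, $A=\Gamma$ of Assumption 2, and it has the same limit $\cG_n$. The triangle inequality gives the second bound. \qed

\subsection*{Proof of Theorem \ref{T4} and Corollary \ref{C1}}
Under (\ref{poly}) we have $R_n\le n^{-c}$, so the positive statements follow from Theorem \ref{T3}. For the negative statements we give a prior and a task on which one experiment succeeds with probability tending to one, while every rule in the other succeeds with probability tending to zero. By (F1) this suffices.

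We first reduce to independent covariates. A random choice shows that some set $S$ of $\lfloor p^{1/4}\rfloor$ coordinates has $\sum_{j,k\in S}\kappa_{jk}\le Cp^{-1/2}$. Multiplying successive conditional densities, we see that $X_S$ has density $1+O(p^{-1/2})$. Restrict $\theta$ to functions of $x_S$. The other coordinates can then be discarded by sufficiency. Each of our experiments is within $o(1)$ of its version with uniform design on $[0,1]^S$, and $\rho$ is unchanged. From now on the covariates are independent.

\medskip\noindent
\emph{Case 1: (a) is strictly reversed.} Take $a$ from Assumption 4, and write $I=I(a)$ and $\Gamma''=\Gamma''(a)$. The assumption says that $|\Gamma''|<I$, so we can fix $x$ with $|\Gamma''|/I<x<1$. For a small $\epsilon>0$ put
\[
s'=\lceil n^{1/2+3\epsilon}/m\rceil\le s,\quad d=s'm,\quad \tau=n^{-\epsilon},\quad \tau_*^2=\frac{\tau^2}{1+\tau^2},\quad D=\frac{\tau^2d}{\sqrt n}\sim n^\epsilon,\quad g=\frac{\sqrt d}{\lambda^2}.
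\]
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $\phi(X)\in\R^d$ list the orthonormal functions $\sqrt m\,\psi(mX_j-k)$, for $j\le s'$ and $0\le k<m$. Then $|\phi|^2\le Cd$ and $E|\phi|^4\sim d^2$.

Take $\theta=a+h$ with $h=\langle u,\phi\rangle/\sqrt{nI}$ and $u\sim N(0,\tau^2\Id)$. Condition this prior on $\max_k|u_k|\le\tau\lambda$, an event of probability tending to one. On it, $\|h\|_\infty\to0$ and $\theta\in\Theta$.

An action is a vector $\hat u$ together with a symmetric matrix $H$ such that $\|H\|_F\le1$ and $\|H\|_{op}\le1/g$. Put $M=\Id+gH$, so that $0\preceq M\preceq2\Id$. The action succeeds if
\begin{equation}\label{succ}
(u-\hat u)^TM(u-\hat u)\le\tau_*^2(\tr M-xgD).
\end{equation}

\emph{The experiment $\cE_n$.} Write $\phi_i=\phi(X_i)$ and $\hat\Sigma=n^{-1}\sum_i\phi_i\phi_i^T=\Id+F$. The matrix Bernstein inequality \cite{Tr} gives $\|F\|_{op}=O_P(\sqrt{d\lambda/n})$. Expand $\|F\|_F^2$ as a double sum over observations. The diagonal terms give $(1+o_P(1))d^2/n$. The rest has mean zero and standard deviation $O(d^{3/2}/n)$, because $E\langle\phi_1,\phi_2\rangle^4\le Cd^3$. So $H=F/\|F\|_F$ is admissible with probability tending to one.

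Let $\dot\ell_a$ be the score at $a$, and take $\hat u=\tau_*^2T$, where
\[
T=(nI)^{-1/2}\sum_i\dot\ell_a(Y_i)\phi_i=\hat\Sigma u+\beta+\zeta .
\]
Here $\beta$ is the Taylor remainder of the conditional mean, so $|\beta|^2\le C\|\hat\Sigma\|_{op}\sum_ih(X_i)^4=O_P(D^2)$. Given $u$ and the design, $\zeta$ is centred with covariance $n^{-1}\sum_i\{1+O(h(X_i))\}\phi_i\phi_i^T$.

We expand the left side of (\ref{succ}) with three approximations.
\begin{itemize}
\item Dropping $\beta$ changes it by $O_P(\tau^3D\sqrt d)$.
\item The remaining quadratic and bilinear forms in $u$ and $\zeta$ differ from their conditional means by $O_P(\tau^2\sqrt d)$. This uses $\|M\|_{op}+\|\hat\Sigma\|_{op}=O_P(1)$ and the bounded fourth moments of the scores.
\item Replacing the covariance of $\zeta$ by $\hat\Sigma$ costs $C\tau^4d\,n^{-1}\sum_i|h(X_i)|=O_P(\tau^3D\sqrt d)$.
\end{itemize}
All three errors are $o_P(\tau^2gD)$. Up to them, the left side of (\ref{succ}) equals
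\[
\tr M\{\tau^2(\Id-\tau_*^2\hat\Sigma)^2+\tau_*^4\hat\Sigma\}=\tau_*^2\tr M-\tau_*^4(\tr F+g\|F\|_F)+\tau^2\tau_*^4\tr MF^2 .
\]
Since $\tr F=O_P(d/\sqrt n)$ and $\tr MF^2=O_P(d^2/n)$, this is $\tau_*^2\{\tr M-(1+o_P(1))gD\}$. So (\ref{succ}) holds with probability tending to one.

\emph{The experiment $\cG_n$.} Put $\bar h=\tau^2d/(nI)$, and write
\[
\sqrt n\,\Gamma(\theta)=\sqrt n\,\{\Gamma(a)+\Gamma''\bar h/2\}+\langle u,\phi\rangle+r_u .
\]
We have $\|h\|_2^2=(1+o_P(1))\bar h$. Also $\|h\|_4^4\le3\|h\|_2^4+\sum_j\|h_j\|_4^4$, and the last sum is $O(\bar h^2\lambda^4/s')=o(\bar h^2)$. Hence $\|h^2-\bar h\|_2^2\le(2+o_P(1))\bar h^2$, and Taylor's theorem gives
\[
\|r_u\|_2^2\le\{\Gamma''^2/(2I^2)+o_P(1)\}D^2 .
\]
Let $\mathbb P$ be the joint law of $u$ and the data. Let $\mathbb Q$ be the joint law with the unconditioned prior and with $r_u$ deleted. Under $\mathbb P$,
\begin{equation}\label{com}
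\log(d\mathbb P/d\mathbb Q)\le\{\Gamma''^2/(4I^2)+o_P(1)\}D^2 .
\end{equation}
Put $w=(u-\tau_*^2\sqrt n\,Z(\phi))/\tau_*$. Under $\mathbb Q$, the vector $w$ is standard normal and independent of the data. Under $\mathbb P$, we have $|w|^2=d+O_P(\sqrt d+\tau D\sqrt d)$. So the event $\mathcal T=\{|w|^2\ge d-gD/\lambda\}$ has $\mathbb P$-probability tending to one.

For any rule, $(u-\hat u)/\tau_*=w-v$ with $v$ determined by the data. Moreover
\[
(w-v)^TM(w-v)\ge w^TMw-(v^TMw)^2/(v^TMv),
\]
with the convention $0/0=0$. Under $\mathbb Q$, the last ratio exceeds $4D^2=o(gD)$ with probability at most $2e^{-D^2}$. Outside that event, success and $\mathcal T$ together force $w^THw-\tr H\le-(1-o(1))xD$. The Gaussian moment generating function gives
\[
\mathbb Q(w^THw-\tr H\le-y)\le\exp\{-y^2/(4+4y/g)\}.
\]
Hence $\mathbb Q(\text{success},\mathcal T)\le3\exp\{-(1-o(1))x^2D^2/4\}$. Since $x>|\Gamma''|/I$, (\ref{com}) shows that $\mathbb P(\text{success})\to0$.

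\medskip\noindent
\emph{Case 2: $\sigma>0$ and (b) is strictly reversed.} Choose $\rho'$ with $\max(0,\frac12-\sigma)<\rho'<\min(\rho,\frac12)$. Put
\[
N=n^{\rho'},\qquad s'=\lceil\sqrt{n\lambda}/N\rceil\le s,\qquad q=\lceil e^{C_1N}\rceil,
\]
with $C_1$ large. Form $s'$ disjoint blocks of $q$ coordinates. Draw $\vartheta_j$ uniformly from block $j$, independently for each $j$. For an interior point $a$ of $\cI$, take
\[
\theta=a+h,\qquad h=\sqrt{N/n}\sum_{j\le s'}(x_{\vartheta_j}-\tfrac12).
\]
Then $\|h\|_\infty\to0$, $n\|h\|_4^4\le C\lambda$, and $s'^2N\gg s'\sqrt n$.

An action consists of vectors $y$ and $v_1,\dots,v_{s'q}$ in $\{-1,1\}^n$ such that
\begin{equation}\label{reg}
\Big\|n^{-2}\sum_{t\in S}v_tv_t^T\Big\|_F\le2\sqrt n\quad\text{for every set $S$ of $n^2$ indices.}
\end{equation}
For a small constant $c_0>0$, it succeeds if
\begin{equation}\label{two}
\sum_j\langle v_{\vartheta_j},y\rangle\ge c_0s'\sqrt{nN}\qquad\text{and}\qquad\sum_{j\ne k}\langle v_{\vartheta_j},v_{\vartheta_k}\rangle\le c_0^2s'^2N/8 .
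\end{equation}

\emph{The experiment $\cE_n$.} Let $v_{ti}$ be the sign of $X_{it}-\frac12$. Let $y_i=1$ if $Y_i>y_0$ and $y_i=-1$ otherwise, where $0<P_a(Y>y_0)<1$. The mean of $y_i$ has a positive derivative in $\theta$. Reflecting $X_{i\vartheta_j}$ about $\frac12$ therefore gives $E[y_iv_{\vartheta_ji}]\ge c\sqrt{N/n}$. So the first sum in (\ref{two}) has mean at least $cs'\sqrt{nN}$ and variance at most $ns'$. The second has mean zero and variance at most $2s'^2n$. Both conditions hold with probability tending to one.

To check (\ref{reg}), use the Hanson--Wright inequality \cite{RV}, which gives $E\exp\{c(v_t^THv_t-\tr H)\}\le2$ when $\|H\|_F\le1$. Take a union bound over the sets $S$ and a $1/2$-net of such $H$. The probability that $\|n^{-2}\sum_{t\in S}v_tv_t^T-\Id\|_F>\sqrt n$ for some $S$ is at most $(10s'q)^{n^2}e^{-cn^{5/2}}$, which tends to zero.

\emph{The experiment $\cG_n$.} The Hoeffding decomposition gives
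\[
\sqrt n\,\Gamma(\theta)=\text{const}+\sum_jG(x_{\vartheta_j})+r_\vartheta .
\]
The constant and the function $G$ do not depend on $\vartheta$. We have $\|G\|_2^2\le CN$ and $\|r_\vartheta\|_2^2\le Cn\|h\|_4^4\le C\lambda$. The remainders $r_\vartheta$ and $r_{\vartheta'}$ are orthogonal unless $\vartheta$ and $\vartheta'$ share two indices.

Condition on the statistics $Z_t=\sqrt n\,Z(G(x_t))$. They are independent of the noise on the span of the remainders. The resulting posterior is a product $\nu=\bigotimes_j\nu_j$, with $\nu_j(t)\propto e^{Z_t}$. For large $C_1$, with probability tending to one, $\max_tZ_t\le0.05\log q$ and a third of the $Z_t$ in every block are nonnegative. Then $\max_{j,t}\nu_j(t)\le q^{-0.9}$. Apply Lemma \ref{LB3} with $k=C\lambda$, $\beta\le s'^2q^{-1.8}$ and $\log M\le n(s'q+1)$. Its last two terms tend to zero. It remains to show that (\ref{two}) has $\nu$-probability $o(1)$, uniformly over actions.

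Since $\nu_j\le n^{-2}$, each $\nu_j$ is a mixture of uniform laws on sets of size $n^2$. By (\ref{reg}), $\|E_\nu v_{\vartheta_j}v_{\vartheta_j}^T\|_F\le2\sqrt n$. Put $\bar v_j=E_\nu v_{\vartheta_j}$ and $\bar v=\sum_j\bar v_j$, so that $|\bar v_j|^2\le2\sqrt n$. The first sum in (\ref{two}), divided by $\sqrt n$, has mean at most $|\bar v|$ and variance at most $2s'\sqrt n=o(s'^2N)$. So the first condition has probability $o(1)$ unless $|\bar v|\ge c_0s'\sqrt N/2$.

In that remaining case, the second sum has mean $|\bar v|^2-\sum_j|\bar v_j|^2=(1-o(1))|\bar v|^2$. By independence, its variance is at most $C(s'\sqrt n|\bar v|^2+s'^2n)=o(|\bar v|^4)$. So the second condition has probability $o(1)$.

\medskip\noindent
\emph{Case 3: the remaining case.} If $\sigma=0$ and $\rho>1/2$, discard coordinates so that $\rho=1/2$. We may thus assume that (a) and (b) hold with $\le$, and that (c) is strictly reversed. Here we use only that the family is not Gaussian. Since $b$ is analytic, some interior point $a$ has $b'''(A(a))\neq0$.

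Choose $\rho'<\rho$ for which (c) is still strictly reversed, and put
\[
N=n^{\rho'},\qquad q=\lceil e^{C_1N}\rceil,\qquad\omega=(N/n)^{1/(2\alpha+1)},
\]
with $C_1$ large. Then $sN\omega^{2\alpha}\to\infty$ and $s^2N^2/n\to0$. Adding (a) and (b) shows that $s\omega^\alpha\to0$.

Choose a small $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $b'''(A(a))\int\psi^3<0$. Draw $\vartheta$ from $s$ blocks of size $q$, as in Case 2, and take
\[
\theta=a+h,\qquad h=\omega^\alpha\sum_{j\le s}\psi(x_{\vartheta_j}/\omega).
\]
Then $\theta\in\Theta$ for large $n$, and
\[
n\|h\|_2^2\asymp sN,\qquad n|Eh^3|\asymp sN\omega^\alpha,\qquad n\|h\|_4^4\le CsN\omega^{2\alpha}.
\]

Put $\gamma_\vartheta=\Gamma(\theta)-\Gamma(a)$. In each experiment, let $\mathcal L_\vartheta$ be the likelihood ratio against the constant predictor $a$. Under $\vartheta$, the variable $\log\mathcal L_\vartheta$ has variance $O(sN)$. In $\cG_n$ and $\cE_n^\Gamma$ its mean is $K_G=n\|\gamma_\vartheta\|_2^2/2$. Call its mean in $\cE_n$ $K_E$.

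For an increment $t$ of the natural parameter, the Kullback--Leibler divergence is $b''t^2/2+b'''t^3/3+O(t^4)$. Half the squared increment of $\Gamma$ is $b''t^2/2+b'''t^3/4+O(t^4)$. Therefore
\[
3\chi:=K_G-K_E=-\frac n{12}\,b'''(A(a))A'(a)^3Eh^3+O(n\|h\|_4^4)\asymp sN\omega^\alpha\gg\sqrt{sN}.
\]

The task is to cover $\vartheta$ by a set of prior mass at most $e^{-K_E-3\chi/2}$. We use the information spectrum argument of channel coding \cite{VH}. In $\cE_n$, a change of measure bounds the success probability of any rule by
\[
P(\log\mathcal L_\vartheta>K_E+\chi)+e^{-\chi/2}\to0 .
\]
In $\cG_n$ or $\cE_n^\Gamma$, take the set $\{\vartheta':\log\mathcal L_{\vartheta'}>K_E+2\chi\}$. It covers $\vartheta$ with probability tending to one. Its prior mass is at most $e^{-K_E-2\chi}\bar{\mathcal L}$, where $\bar{\mathcal L}$ is the prior average of $\mathcal L_{\vartheta'}$. So it suffices to bound $E_\vartheta\bar{\mathcal L}$. In both Gaussian experiments,
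\[
E_\vartheta\mathcal L_{\vartheta'}\le\exp\{nE\gamma_\vartheta\gamma_{\vartheta'}+CnE\gamma_\vartheta^2\gamma_{\vartheta'}^2\}.
\]
Suppose that $\vartheta$ and $\vartheta'$ share $k$ indices, and let $h^*$ be the common part of $h$. Given the shared coordinates, $\gamma_\vartheta$ and $\gamma_{\vartheta'}$ are independent. Their conditional means are $O(|h^*|+\|h\|_2^2)$, and their conditional second moments are $O(h^{*2}+\|h\|_2^2)$. So the exponent is at most $CkN+Cn\|h\|_2^4=CkN+o(1)$. Under the prior $k$ is binomial with parameters $s$ and $1/q$. Hence $E_\vartheta\bar{\mathcal L}\le C(1+e^{CN}/q)^s\le C$ for large $C_1$, and the set is admissible with probability tending to one.

This completes the proof of Theorem \ref{T4}. When $\sigma=0$ only Case 3 arises, which proves Corollary \ref{C1}. \qed

\subsection*{Proof of Theorem \ref{T5}}
Let $a$ be interior to $\cI$, and let $N\to\infty$ slowly. Draw $\vartheta$ uniformly from $\{1,\dots,p\}$, and take $\theta=a+\sqrt{N/n}\,(x_\vartheta-\frac12)$. The task is to cover $\vartheta$ by a list of at most $pN^{-1/4}$ indices.

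In both parts the covariates defining $\cG_n$ are pairwise independent. After a common constant is removed, its $p$ shifts are therefore orthogonal, with squared norms of order $N$. By Lemma \ref{LB3} with $\beta=1/p$, a rule in $\cG_n$ that is confined to $M$ admissible lists succeeds with probability at most
\begin{equation}\label{few}
N^{-1/4}+o(1)+e^{CN}\sqrt{(\log M)/p}.
\end{equation}

(i) For $j\ne k$ the map $(U,V)\mapsto(X_j,X_k)$ is a surjective endomorphism of the torus, which gives pairwise independence. In $\cE_n$, define $y$ and $v_t$ as in Case 2. The statistic $\langle v_t,y\rangle/\sqrt n$ has variance at most one. Its mean is at least $c\sqrt N$ for $t=\vartheta$, and zero otherwise. List the indices at which it exceeds $N^{1/4}$. With probability tending to one, this list is admissible and covers $\vartheta$.

The signs $(v_{ti})_{t\le p}$ of one observation are determined by the position of $(U,V)$ relative to $O(p^2)$ lines. They therefore take $O(p^4)$ values, so the possible lists satisfy $\log M\le Cn\log p$. Take the admissible ones among them, together with the empty list, as the action space. If $N$ grows slowly enough, (\ref{few}) tends to zero, and (F1) gives the claim.

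(ii) In $\cG_n$, thresholding the $p$ orthogonal standardised statistics at $N^{1/4}$ succeeds with probability tending to one. Write $\Delta=\Delta(\mathcal F_n,\cG_n)$. By (F1), a nonrandomised Bayes rule in $\mathcal F_n$ succeeds with probability at least $1-\Delta-o(1)$. This rule uses at most $2^n$ lists. Apply (F1) again with those lists as the action space. We obtain a rule in $\cG_n$ that is confined to them and succeeds with probability at least $1-2\Delta-o(1)$. Since $n/p\to0$, (\ref{few}) tends to zero when $N$ grows slowly enough. Hence $\liminf\Delta\ge1/2$. \qed
\end{appendices}

\end{document}
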